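\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Trade-off between Layers and Bits in Classifying\\ Gaussian Data from Binary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal $x\in\R^n$ that is known only through $m$ bits $\sign(Ax)$ can be classified in layers, as proposed by Needell, Saab and Woolf: sign patterns on at most $L$ bits award scores to the classes, and the scores are added. We determine the order of the error of the best such rule in high dimension. Let $x$ and $A$ be standard Gaussian, let the class of $x$ be the nearest of finitely many fixed directions, and let $n\to\infty$ with $L$ fixed and $m/n\to\alpha\ge1$. The smallest error probability is then of order $\alpha^{-1/2}L^{-3/4}+\alpha^{-1}$, with constants that depend only on the directions. Hence order $\alpha^{2/3}$ layers are necessary and sufficient to come within a constant factor of the best classifier of the bits. The same rate holds for reconstruction by polynomials of degree $L$, where it joins the classical rates of linear and consistent reconstruction. The lower bound needs no assumption on weights or margins.
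\end{abstract}

\section{Introduction}

When a signal is recorded with one bit per measurement, it is attractive to make decisions directly from the bits. Needell, Saab and Woolf \cite{NSW} proposed a layered framework for doing so. In layer $\ell$ one looks up the sign patterns of $\ell$-tuples of bits in a table of class scores, and the class with the largest total over all layers wins. Their experiments show large gains from additional layers. Their theorem treats one layer and two cones of uniform density in the plane, and they ask for a theory with high dimension, many classes and many layers.

The basic question for such a theory is what a layer is worth. How many measurements can be saved by reading the bits $L$ at a time, and how large must $L$ be before little is left to gain? We answer both questions, up to constant factors, for a high-dimensional model of cones with uniform density.

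{\bfseries Problem Formulation.} Fix $G\ge2$ distinct unit vectors $w_1,\dots,w_G\in\R^d$, and regard $\R^d$ as the first $d$ coordinates of $\R^n$. A signal $x\sim N(0,I_n)$ has the label
\[
b(x)=\argmax_{1\le g\le G}\ \ip{w_g}{x}.
\]
We observe $q=\sign(Ax)\in\{\pm1\}^m$, where $\sign(0)=1$ and $A\in\R^{m\times n}$ has independent standard Gaussian entries and is independent of $x$. An \emph{$L$-layer classifier} is a rule
\begin{equation}\label{eq:rule}
\widehat b(q)=\argmax_{1\le g\le G}\ \tilde r_g(q),\qquad
\tilde r_g(q)=\sum_{\Lambda\subset[m],\ |\Lambda|\le L} r(\Lambda,q^\Lambda,g),
\end{equation}
where $q^\Lambda=(q_i)_{i\in\Lambda}$ and ties go to the smallest index. The \emph{membership values} $r(\Lambda,q^\Lambda,g)$ are arbitrary real numbers, which may depend on $A$, on the classes and on training data. Equivalently, the scores $\tilde r_g$ are arbitrary polynomials of degree at most $L$ in the bits. The algorithm of \cite{NSW} has this form, and so does every variant with another membership index or another choice of tuples. We study
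\[
\Err_L=\Err_L(A)=\min\big\{\PP_x[\widehat b(q)\ne b(x)]:\ \widehat b\text{ is an $L$-layer classifier}\big\}.
\]
Note that $\Err_m$ is the error of the best of all classifiers of the bits.

\subsection{Contribution}

We prove that if $n\to\infty$ with $L$ fixed and $m/n\to\alpha\ge1$, then $\E\,\Err_L$ is of order
\begin{equation}\label{eq:sigma}
\sigma(\alpha,L)=\frac{1}{\sqrt\alpha\,L^{3/4}}+\frac1\alpha ,
\end{equation}
with constants that depend only on $w_1,\dots,w_G$. In this regime: (i) a small error $\varepsilon$ costs order $n(\varepsilon^{-2}L^{-3/2}+\varepsilon^{-1})$ bits, so $L$ layers save a factor $L^{3/2}$ until the information limit is reached; (ii) that limit is reached, up to a constant factor, at $L\asymp\alpha^{2/3}$; (iii) the best angular error of a reconstruction of degree $L$ is also of order $\sigma(\alpha,L)$; (iv) for two Gaussian clouds with fixed opposite means, the best excess error is of order $\sigma(\alpha,L)^2$.

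The lower bound applies to every rule \eqref{eq:rule}, including that of \cite{NSW}. The upper bound is attained by new, explicit scores, which may use all tuples of size at most $L$. We do not claim that the membership index of \cite{NSW} attains it.

\subsection{Organization}

Section \ref{sec:prior} places the result in the literature. Section \ref{sec:alg} constructs the classifier. Section \ref{sec:theory} states and proves the results, and Section \ref{sec:disc} discusses their limits. Three elementary estimates are derived in the appendix.

\subsection{Prior Work}\label{sec:prior}

Molitor and Needell developed hierarchical and iterated versions of the layered method \cite{MNh,MNi}, with guarantees for the latter in simple settings such as planar data and point masses. Other work asks when classes stay disjoint after a quantized random projection \cite{CXJ}, or become linearly separable after a random network \cite{DGJS}. These results do not determine how the best error depends on the number of bits that may be read jointly.

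In quantization theory and one-bit compressed sensing, the two ends of \eqref{eq:sigma} are well known. Linear reconstruction has error of order $\sqrt{n/m}$ \cite{PV}. Consistent reconstruction has error of order $n/m$, up to logarithms, which is optimal \cite{GVT,JLBB} and is also attained by binary iterative hard thresholding \cite{MM}. The exact Bayes error in the limit $m/n\to\alpha$ is computed in \cite{BKMMZ}. We know of no earlier result giving the rate at intermediate degrees.

The rules \eqref{eq:rule} are the perceptrons of order $L$ of Minsky and Papert \cite{MP}, and for two classes they are polynomial threshold functions. In rank-one matrix estimation, Montanari and Wein \cite{MW} showed that the squared error of the best polynomial approaches that of approximate message passing as the degree grows. Their lower bound has been extended to growing degree in \cite{Li,FJSW}. Those results identify the limiting error, whereas we need the order of the error at each degree, and for the sign of a polynomial. Signs are harder to control, because a polynomial can be tiny on most inputs and still have an informative sign there. Diakonikolas, Kane, Liu and Pittas \cite{DKLP} discuss this difficulty and overcome it for tests based on independent samples in non-Gaussian component analysis. Our bits are discontinuous and strongly dependent functions of a single Gaussian vector.

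Several of our tools have precedents. The correction term in Algorithm \ref{alg:class} and the recursion in Algorithm \ref{alg:cal} are modeled on approximate message passing and its state evolution \cite{BM}. Lemma \ref{lem:local} is a quantitative version of the locality of the Malliavin derivative \cite{Nualart}, and is close in spirit to Kane's relative anti-concentration \cite{Kane}. Repeated conditioning on influential bits comes from the regularity lemma for threshold functions of independent bits \cite{DSTW}. The one-variable estimates in the appendix use classical methods \cite{Szego}.

\section{The Proposed Classification Algorithm}\label{sec:alg}

Let $a_i$ be the rows of $A$ and $\bar x=x/|x|$. A bit is most informative when its hyperplane passes close to $x$. The linear estimate $\sum_iq_ia_i$ ignores this, and we would prefer $\sum_i q_if(|\ip{a_i}{\bar x}|)a_i$ with $f$ concentrated near $0$. If $\hx$ is an earlier estimate, then $q_i\ip{a_i}{\hx}$ is a polynomial in the bits that approximates $|\ip{a_i}{\bar x}|$. So $f$ has to be small only on the positive half-line. A polynomial of degree $k$ can then have a peak of width $k^{-3/2}$ under the Gaussian weight, which is the source of the exponent in \eqref{eq:sigma}.

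A narrow peak needs an accurate $\hx$, so we work in stages. Substituting each estimate into the next polynomial would multiply degrees. To avoid this we expand in the differences of successive estimates and keep only low powers of the late, small differences.

Let $\eta>0$ be a small absolute constant and $k_j=64^j$. Let $J$ be the largest $j\ge1$ with $2k_j\le L$ and $k_j^{3/2}\le\eta\alpha$, or $J=0$ if there is none. For $0\le j\le J$ put
\[
\alpha_j=2^{j-J-1}\alpha,\qquad h_j=4k_j^{-3/2},\qquad \tau_j^2=100h_j/\alpha_j .
\]
The Fej\'er kernel defines a polynomial $f_j$ of degree $k_j-1$, with $f_j(0)=1$, through
\[
f_j\big(4\sqrt{k_j}\,\sin^2\vartheta\big)=\Big(\frac{\sin k_j\vartheta}{k_j\sin\vartheta}\Big)^2 .
\]
Set $p_0=1$. For $j\ge1$, define $p_j(y_0,\dots,y_{j-1})$ as follows. Expand
\begin{equation}\label{eq:expand}
f_j\Big(y_0+\sum_{l=1}^{j-1}z_l(y_l-y_{l-1})\Big)
\end{equation}
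in powers of $z_1,\dots,z_{j-1}$. Delete every term in which some $z_l$ has exponent at least
\[
\nu_{jl}=\big\lceil 36(\tau_{l-1}/h_j)^{2/3}\big\rceil+2(j-l)+5,
\]
and then set all $z_l=1$. Algorithm \ref{alg:cal} computes some constants that depend only on $\alpha$ and $L$, and Algorithm \ref{alg:class} uses them to classify.

\begin{algorithm}[ht]
\caption{Calibration}\label{alg:cal}
\begin{algorithmic}
\STATE \textbf{input:} ratio $\alpha$, number of layers $L$
\FOR{$j$ from $0$ to $J$}
\STATE \textbf{let:} $s\sim N(0,1)$ and $\xi_l\sim N(0,\sigma_l^2)$, $l<j$, be independent, and $y=(|s|+\xi_l)_{l<j}$
\STATE \textbf{compute:} $\kappa_j=\sqrt{2/\pi}\;\E\,p_j(\xi_0,\dots,\xi_{j-1})$, \ $\gamma_{jl}=\E\,\partial_lp_j(y)$, \ $\sigma_j^2=\E\,p_j(y)^2/(\alpha_j\kappa_j^2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Classification}\label{alg:class}
\begin{algorithmic}
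\STATE \textbf{input:} bits $q$, matrix $A$, directions $w_1,\dots,w_G$, constants from Algorithm \ref{alg:cal}
\STATE \textbf{split:} fix disjoint sets $\mathcal B_0,\dots,\mathcal B_J\subset[m]$ of sizes $m_j=\lfloor2^{j-J-1}m\rfloor$
\FOR{$j$ from $0$ to $J$}
\STATE \textbf{weight:} $\lambda_i=q_i\,p_j\big(q_i\ip{a_i}{\hx_0},\dots,q_i\ip{a_i}{\hx_{j-1}}\big)$ for $i\in\mathcal B_j$
\STATE \textbf{update:} $\hx_j=\kappa_j^{-1}\big(m_j^{-1}\sum_{i\in\mathcal B_j}\lambda_ia_i-\sum_{l<j}\gamma_{jl}\hx_l\big)$
\ENDFOR
\STATE \textbf{classify:} $\widehat b=\argmax_g\ip{w_g}{\hx_J}$
\end{algorithmic}
\end{algorithm}

We will show that $\hx_J$ has degree at most $L$ in $q$. Thus Algorithm \ref{alg:class} evaluates an $L$-layer classifier without storing its table of membership values.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
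Fix distinct unit vectors $w_1,\dots,w_G\in\R^d$, $G\ge2$, and let $x$ and $A$ be independent and standard Gaussian. There are $c,C>0$, depending only on $w_1,\dots,w_G$ and absolute when $G=2$, such that for every fixed $\alpha\ge1$ and $L\ge1$, if $m/n\to\alpha$ then
\[
c\,\sigma(\alpha,L)\le\liminf_{n\to\infty}\E\,\Err_L\le\limsup_{n\to\infty}\E\,\Err_L\le C\,\sigma(\alpha,L).
\]
Algorithms \ref{alg:cal} and \ref{alg:class} attain the upper bound. The same inequalities hold for $\Err_m$ with $1/\alpha$ in place of $\sigma(\alpha,L)$.
\end{theorem}

The lower bound rests on a statement about deterministic hyperplanes. An \emph{arrangement} consists, for each $n$, of unit vectors $a_0,a_1,\dots,a_m$ in some Euclidean space and offsets $\beta_1,\dots,\beta_m\in\R$. With $x$ standard Gaussian in that space, put
\[
s_i=\ip{a_i}{x},\qquad \rho_{ij}=\ip{a_i}{a_j},\qquad q_i=\sign(s_i+\beta_i)\quad(i\ge1).
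\]
The direction $a_0$ is not measured. We call the arrangement \emph{$(\alpha,B)$-incoherent} if $m=O(n)$ and
\begin{equation}\label{eq:incoh}
\max_{i\ne j}|\rho_{ij}|+\max_i|\beta_i|=O(n^{-1/3}),\quad
\Big\|\sum_{i\ge1}a_ia_i^T\Big\|_{\rm op}\le B+o(1),\quad
\sum_{i\ge1}\rho_{0i}^2\le\alpha+o(1).
\end{equation}
For $\psi\in C_c^\infty(\R)$ write $\psi^*(s)=s\psi(s)-\psi'(s)$.

\begin{theorem}\label{thm:res}
There is an absolute constant $C_0$ such that for every $(\alpha,B)$-incoherent arrangement, every fixed $L\ge1$ and every $\psi\in C_c^\infty(\R)$,
\[
\limsup_{n\to\infty}\ \sup_{P}\ \big|\E[\psi^*(s_0)\sign P(q)]\big|\le C_0\sqrt\alpha\,L^{3/4}\,\E|\psi(s_0)|,
\]
where the supremum is over all real polynomials of degree at most $L$.
\end{theorem}

By Gaussian integration by parts, this says that every weak limit of the functions $u\mapsto\E[\sign P\mid s_0=u]$ is Lipschitz with constant $C_0\sqrt\alpha L^{3/4}$. No $L$-layer decision can change faster than this across a class boundary.

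\begin{cor}\label{cor:layers}
In the setting of Theorem \ref{thm:main} there are $c',C'>0$, depending only on $w_1,\dots,w_G$, with the following properties. If $L\ge\alpha^{2/3}$, then $\limsup_n\E\,\Err_L/\E\,\Err_m\le C'$. If $\liminf_n\E\,\Err_L/\E\,\Err_m\le K$, then $L\ge c'K^{-4/3}\alpha^{2/3}$.
\end{cor}

\begin{cor}\label{cor:recon}
The inequalities of Theorem \ref{thm:main} hold, with absolute constants, if $\Err_L$ is replaced by the infimum of $\E_x\angle(x,\hx(q))$ over maps $\hx:\{\pm1\}^m\to\R^n$ of degree at most $L$. Here $\angle(x,0)=\pi/2$.
\end{cor}

\begin{cor}\label{cor:clouds}
Fix $\mu>0$, $\alpha\ge1$ and $L\ge1$. Let the data come from two equally likely classes $N(\pm\mu e_1,I_n)$, with $A$ Gaussian and $m/n\to\alpha$. The expected error of the best $L$-layer classifier, minus the Bayes error for unquantized data, has lower and upper limits of order $\sigma(\alpha,L)^2$, with constants depending only on $\mu$.
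\end{cor}

\begin{remark}
Knowledge of $A$ and of the directions is not needed statistically. For $G=2$ the rules \eqref{eq:rule} have VC dimension at most $\sum_{\ell\le L}\binom m\ell$. Minimizing the training error over polynomially many labeled sign vectors therefore attains $\Err_L+o(1)$. We make no claim about the cost of this minimization.
\end{remark}

\subsection{Proof of Main Results}

We write $|\cdot|$ for Euclidean norms and $\phi$ for the standard normal density.

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The proof has four steps. The last one uses Theorem \ref{thm:res}.

\emph{Step 1: degrees and variances.} We show by induction that $\kappa_j>0$, $0<\sigma_j\le\tau_j$ and $\deg\hx_j\le2k_j$. For $j=0$ we have $\sigma_0^2=\pi/(2\alpha_0)$ and $\deg\hx_0=1$. Let $1\le j\le J$, and write $h=h_j$ and $N_l=\tau_{l-1}/h$ for $1\le l\le j$. Since $k_J^{3/2}\le\eta\alpha$,
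\begin{equation}\label{eq:N}
N_l^{2/3}=\Big(\frac{25k_{l-1}^{3/2}}{\alpha_{l-1}}\Big)^{1/3}\frac{k_j}{k_{l-1}}\le C\eta^{1/3}\,2^{l-J}\,\frac{k_j}{k_l}
\end{equation}
with $C$ absolute. For small $\eta$ this gives
\[
\sum_{l=1}^{j-1}\nu_{jl}k_l\le C\eta^{1/3}k_j+k_j\sum_{i\ge1}(2i+6)64^{-i}\le k_j/2 .
\]
Each term of $p_j$ has fewer than $k_j$ factors $y_0$ and fewer than $\nu_{jl}$ factors $y_l-y_{l-1}$. Hence $\deg\lambda_i\le k_j+\sum_l2k_l\nu_{jl}\le2k_j$, and so $\deg\hx_j\le2k_j$.

In Appendix \ref{app:fejer} we show that for $s\ge0$ and $\zeta\in\mathbb C$,
\begin{equation}\label{eq:fejer}
|f_j(s+\zeta)|\le M(s)\,e^{4\sqrt{|\zeta|/h}},\qquad M(s)=\frac{2h}{h+s}\,e^{s^2/8}.
\end{equation}
Here $M(0)=2$ and $2\int_0^\infty M^2\phi\le8\phi(0)h\le4h$.

Fix $s\ge0$ and put $y_l=s+\xi_l$. Perform the deletions in \eqref{eq:expand} one variable at a time, in the order $l=j-1,\dots,1$. When $z_l$ is treated, we may set $z_1=\dots=z_{l-1}=1$. By Cauchy's estimate, the value changes by at most $2^{1-\nu_{jl}}2^{j-1-l}$ times the maximum modulus of \eqref{eq:expand} on $|z_l|=\dots=|z_{j-1}|=2$. There the argument of $f_j$ is $s+\zeta$, where, using $\tau_{i+1}\le\tau_i/2$,
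\[
|\zeta|\le4\sum_{i=l-1}^{j-1}|\xi_i|\le8\tau_{l-1}\Xi,\qquad \Xi=\sum_{i=l-1}^{j-1}2^{l-2-i}\frac{|\xi_i|}{\sigma_i}.
\]
Convexity gives $\E e^{\Xi^2/4}\le\sqrt2$, and maximizing over $\Xi$ gives $4\sqrt{8N_l\Xi}\le\Xi^2/8+24N_l^{2/3}$. Since $e^{24}\le2^{36}$, we obtain
\[
\|p_j(y)-f_j(y_{j-1})\|_{L^2(\xi)}\le M(s)\sum_{l=1}^{j-1}2^{j-l-\nu_{jl}}\cdot2e^{24N_l^{2/3}}\le M(s)/16 .
\]
By \eqref{eq:N}, $\sigma_{j-1}/h\le N_j\le C\sqrt\eta$. Also, \eqref{eq:fejer} and Cauchy's estimate give $|f_j(\zeta)-1|\le2(|\zeta|/h)e^{4\sqrt{1+|\zeta|/h}}$. So for small $\eta$ we have $\|f_j(s+\xi_{j-1})\|_{L^2(\xi)}\le\frac32M(s)$ and $\E f_j(\xi_{j-1})\ge\frac34$. Therefore $\|p_j(y)\|_{L^2(\xi)}\le2M(s)$ and $\kappa_j\ge\frac58\sqrt{2/\pi}$. Integrating in $s$ gives $0<\sigma_j^2\le16h/(\alpha_j\kappa_j^2)\le\tau_j^2$, which completes the induction.

The choice of $J$ gives $\deg\hx_J\le L$ and $k_J\ge c\min(L,\alpha^{2/3})$. Consequently
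\begin{equation}\label{eq:sigmaJ}
\sigma_J^2\le800/(\alpha k_J^{3/2})\le C\sigma(\alpha,L)^2 .
\end{equation}

\emph{Step 2: the upper bound.} We claim that the Gram matrix of $\bar x,\hx_0-\bar x,\dots,\hx_j-\bar x$ tends in probability to $\operatorname{diag}(1,\sigma_0^2,\dots,\sigma_j^2)$. Assume this with $j-1$ in place of $j$; for $j=0$ there is nothing to assume. Condition on $x$ and the earlier batches, and let $\mathcal V$ be the span of $\bar x,\hx_0,\dots,\hx_{j-1}$.

For $i\in\mathcal B_j$, the vectors formed by $\ip{a_i}{\bar x}$ and $\ip{a_i}{\hx_l-\bar x}$, $l<j$, are independent and Gaussian. Their covariance tends to that of $(s,\xi)$ in Algorithm \ref{alg:cal}. The corresponding weight is $\lambda=\sign(s)\,p_j\big((|s|+\sign(s)\xi_l)_{l<j}\big)$. Integrating by parts, on the half-line in the case of $s$, gives
\[
\E[\xi_l\lambda]=\sigma_l^2\gamma_{jl},\qquad \E[s\lambda]=\kappa_j+\sum_{l<j}\gamma_{jl}.
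\]
By Chebyshev's inequality, the projection of $m_j^{-1}\sum_i\lambda_ia_i$ onto $\mathcal V$ is thus $\kappa_j\bar x+\sum_l\gamma_{jl}\hx_l+o(1)$ in probability. Given the projections of the rows onto $\mathcal V$, the component in $\mathcal V^\perp$ is centered Gaussian with variance $m_j^{-2}\sum_i\lambda_i^2$ in each coordinate. Its squared norm tends to $\E\lambda^2/\alpha_j=\kappa_j^2\sigma_j^2$. This proves the claim.

It follows that $\angle(x,\hx_J)\to\arctan\sigma_J$ in probability. The law of $(x,\hx_J)$ is rotation invariant, so a fixed hyperplane through the origin separates the two vectors with probability $\E\angle(x,\hx_J)/\pi$. An error requires one of the hyperplanes $(w_g-w_{g'})^\perp$ to do so. The error probability is therefore at most $\binom G2\sigma_J/\pi+o(1)$, and \eqref{eq:sigmaJ} gives the upper bound. Taking $L=\lceil\alpha^{2/3}\rceil$ gives the upper bound for $\Err_m$.

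\emph{Step 3: the lower bound $c/\alpha$.} Let $x'$ be a conditionally independent copy of $x$ given $(A,q)$, and let $\vartheta=\angle(x,x')$. Any probability vector $(\pi_g)$ satisfies $1-\max_g\pi_g\ge\frac12(1-\sum_g\pi_g^2)$. Hence $\E\,\Err_m\ge\frac12\PP[b(x)\ne b(x')]$.

The law of $(x,x')$ is rotation invariant. The classes cut almost every great circle into arcs of lengths $\ell_g\le\pi$. Given the circle and $\vartheta$, the labels differ with probability $\sum_g\min(\ell_g,\vartheta)/(2\pi)\ge\vartheta/\pi$. So $\E\,\Err_m\ge\E\vartheta/(2\pi)$.

The hyperplanes form at most $2(e\max(m,n)/n)^n$ cells \cite{Cover}. Each cell contributes to $\PP[\vartheta\le\vartheta_0]$ at most the normalized measure of a cap of radius $\vartheta_0$, which is at most $\vartheta_0^{n-1}$. For $\vartheta_0=1/(3\alpha)$ the total tends to $0$. Thus $\E\,\Err_L\ge\E\,\Err_m\ge1/(6\pi\alpha)-o(1)$.

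\emph{Step 4: the lower bound $c\,\alpha^{-1/2}L^{-3/4}$.} Choose $g<g'$ maximizing $\ip{w_g}{w_{g'}}$, and let $a_0$ be the unit vector along $w_g-w_{g'}$. At $z=w_g+w_{g'}$, only $g$ and $g'$ maximize $\ip{w_\cdot}{z}$. Let $y$ be the projection of $x$ onto $\R^d\cap a_0^\perp$, and let $s_0=\ip{a_0}{x}$. There is $r_0\in(0,1]$ such that, when $|y-z|\le r_0$ and $|s_0|\le r_0$, the label is $g$ for $s_0>0$ and $g'$ for $s_0<0$. On this event a correct answer requires $\sign P=\sign s_0$, where $P=\tilde r_g-\tilde r_{g'}$.

Normalize the rows of $A$. Standard Gaussian concentration \cite{Ver} and the Borel--Cantelli lemma show that, almost surely, conditioning on any fixed value of $y$ leaves an $(\alpha,B)$-incoherent arrangement with $B=(1+\sqrt\alpha)^2$.

Put $r=\min\{r_0,(2C_0\sqrt\alpha L^{3/4})^{-1}\}$. Let $\psi$ be smooth, even, supported in $[-r,r]$ and nonincreasing on $[0,r]$, with $\psi(0)=1$ and $|\psi'|\le2/r$. Then $|\psi^*|\le3/r$ and $\E|\psi(s_0)|\le2r\phi(0)$. Since $\psi^*\phi=-(\psi\phi)'$, we have $\E[\psi^*(s_0)\sign s_0]=2\phi(0)$. But Theorem \ref{thm:res} gives $\E_x[\psi^*(s_0)\sign P\mid y]\le\phi(0)+o(1)$. Subtracting,
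\[
\PP_x\big[\sign P\ne\sign s_0,\ |s_0|\le r\ \big|\ y\big]\ge r\phi(0)/6-o(1).
\]
Apply this to an optimal classifier, and use Fatou's lemma in $y$ and $A$. As $r\ge c\,\alpha^{-1/2}L^{-3/4}$, the bound follows. For $G=2$ no conditioning is needed and we may take $r_0=1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:res}}

After slight smoothing, a polynomial in the bits behaves along each direction $a_i$ like a piecewise polynomial of degree $O(L)$ with one jump. A test function of norm $O(L^{3/4})$ reads off that jump. We show that this still works when a smooth function is applied to the polynomial, with no loss in the degree. We then deal with the inputs on which the polynomial is close to zero.

\medskip\noindent\emph{Notation.} Put $k=12L$. A \emph{polynomial} $P$ will mean $\sum_{|S|\le L}c_S\chi_S$, where $\chi_S=\prod_{i\in S}q_i$ and the coefficients lie in a Euclidean space of any dimension. We view it as a function of $x$, write $\|\cdot\|_p$ for Gaussian $L^p$ norms, and put $\|\cdot\|=\|\cdot\|_2$. Let $P_i=\partial P/\partial q_i$. Then $DP=(P_i)_{i\in[m]}$ is a polynomial of lower degree. Sums over $i$ exclude $i=0$.

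Constants $C$ and $C_t$ depend only on $L$, $B$ and the subscript. The meaning of $O(\cdot)$, $o(1)$ and ``large $n$'' may also depend on the arrangement and on parameters held fixed, but never on $P$ or $i$. In Appendix \ref{app:coef} we prove the crude bound
\begin{equation}\label{eq:coef}
\sum_S|c_S|=O(n^{2L})\,\|P\|.
\end{equation}

Let $T_tF(x)=\E F(tx+\sqrt{1-t^2}\,z)$, with $z$ standard Gaussian. This operator multiplies the Hermite component of degree $j$ by $t^j$. For $0<t<1$ we use the standard bounds $\|\nabla T_tF\|\le C_t\|F\|$, Nelson's inequality $\|T_tF\|_p\le\|F\|$ for $p=1+t^{-2}$, and the Poincar\'e inequality $\|F-\E F\|\le\|\nabla F\|$; see \cite{Nualart}. Write $x=s_ia_i+x^{(i)}$, and let $\E_i$ integrate over $s_i$ with $x^{(i)}$ fixed. The one-dimensional Poincar\'e inequality and \eqref{eq:incoh} give
\begin{equation}\label{eq:infl}
\sum_i\|F-\E_iF\|^2\le(B+o(1))\|\nabla F\|^2 .
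\end{equation}
Throughout, $\tP=T_tP$ and $\Delta_i=\tP-\E_i\tP$. For large $n$, \eqref{eq:infl} gives $\sum_i\|\Delta_i\|^2\le C_t\|P\|^2$. We call a quantity \emph{negligible} if $\limsup_n\sup_{\|P\|\le1}$ of its modulus tends to $0$ as $t\to1$.

We also use two simple facts.

(T) Suppose a Gaussian vector of bounded dimension has mean and covariance within $O(n^{-1/3})$ of the standard ones. The Taylor expansion of order $j$ of its density in these parameters is the standard density times a polynomial of degree at most $2j$. The remainder has $L^1$ norm $O(n^{-(j+1)/3})$.

(C) Condition on $s_I=(s_i)_{i\in I}$, where $I\subset[m]$ and both $|I|$ and $|s_I|$ stay bounded. Project the other vectors onto the orthogonal complement of $\{a_i\}_{i\in I}$ and normalize. The offsets change by $O(n^{-1/3})$ and the inner products by $O(n^{-2/3})$. So the bits outside $I$ again come from an $(\alpha,B)$-incoherent arrangement, whose unmeasured coordinate $s_0'$ satisfies $s_0=(1+o(1))s_0'+o(1)$. Any asymptotic bound valid for all such arrangements holds uniformly in $I$ and $s_I$, as one sees by taking a worst choice for each $n$.

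\begin{lemma}\label{lem:stable}
There is a function $\omega$, depending only on $L$, with $\omega(t)\to0$ as $t\to1$, such that $\|P-T_tP\|\le(\omega(t)+o(1))\|P\|$.
\end{lemma}

\begin{proof}
Let $\|P\|=1$, $x_t=tx+\sqrt{1-t^2}\,z$, and
\[
R(t)=\E\ip{P}{T_tP}=\sum_{S,S'}\ip{c_S}{c_{S'}}\,\E[\chi_S(x)\chi_{S'}(x_t)].
\]
For $i\in S\cup S'$ put $u_i=s_i+\beta_i$ and $v_i=\ip{a_i}{z}+\varrho_t\beta_i$, where $\varrho_t=\sqrt{(1-t)/(1+t)}$. The $i$-th bit of $x_t$ is $\sign(tu_i+\sqrt{1-t^2}\,v_i)$. Apply (T) with $j=k$ to $(u,v)$. By \eqref{eq:coef}, the total remainder is $O(n^{4L-(k+1)/3})=o(1)$, uniformly in $t\in[0,1]$. The main term lies in the span of the functions
\[
t\mapsto\varrho_t^{\,j}\ \E\Big[\mathfrak m(u,v)\prod_{i\in S}\sign u_i\prod_{i\in S'}\sign\big(tu_i+\sqrt{1-t^2}\,v_i\big)\Big],
\]
where now $(u,v)$ is standard Gaussian in $\R^{4L}$, $S,S'\subset[2L]$, $0\le j\le k$, and $\mathfrak m$ is a monomial of degree at most $2k$. This span is a finite-dimensional subspace of $C[0,1]$ that depends only on $L$. Since $|R|\le1$, the main term lies in its ball of radius $2$, which is equicontinuous. Finally, $\|P-T_tP\|^2\le R(1)-R(t)$ because $(1-t^j)^2\le1-t^j$.
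\end{proof}

Next we choose the test functions. Let $u,v$ range over real one-variable polynomials of degree at most $k$. In Appendix \ref{app:jump} we show that, with an absolute constant $C_*$,
\begin{equation}\label{eq:jump}
|v(0)|\le C_*k^{3/4}\,\|u+v\sign\|.
\end{equation}
The function $u+v\sign$ determines $v$. Also, $C_c^\infty$ is dense in every closed affine subspace of $L^2(\phi)$ of finite codimension. So, with $H_0,\dots,H_k$ the orthonormal Hermite polynomials, there are $\theta,\theta_0,\dots,\theta_k\in C_c^\infty(\R)$ such that for all $u,v$,
\begin{equation}\label{eq:theta}
\E[\theta\,(u+v\sign)]=2\phi(0)v(0),\qquad \E[\theta_l\,(u+v\sign)]=\E[H_lv],\qquad \|\theta\|\le C_0L^{3/4},
\end{equation}
where $C_0$ is absolute. All these functions are orthogonal to polynomials of degree at most $k$. Put
\[
V_i=\sum_{l=0}^kH_l(s_i)\,\E_i[\theta_l(s_i)\tP].
\]

\begin{lemma}\label{lem:row}
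For large $n$ the following hold.
\begin{itemize}
\item[(a)] $\|DP\|\le C\|P\|$ and $\|P-\E P\|\le C\|DP\|$.
\item[(b)] $\sum_i\|V_i-P_i\|^2$ is negligible.
\item[(c)] $\nabla\tP=t\sum_ia_i\otimes Y_i$, where $\sum_i\|Y_i\|^2\le C_t\|P\|^2$ and $\sum_i\|\E_iY_i-\E_i[\theta(s_i)\tP]\|^2$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|P\|=1$ and fix $i$. Factor $T_t=U_tU_t'$, where $U_t$ acts on $s_i$ and $U_t'$ acts on $x^{(i)}$. If $i\notin S$, then $U'_t\chi_S$ is a Gaussian convolution of a product of signs, evaluated at $(\rho_{ij}s_i+t\ip{a_j}{x^{(i)}}+\beta_j)_{j\in S}$. The convolving covariance is $(1-t^2)(I+o(1))$. So the derivative of order $k+1$ in $s_i$ is $O(n^{-(k+1)/3})$ everywhere.

Let $u_i$ and $v_i$ be the Taylor polynomials of degree $k$ in $s_i$, at $0$, of $U'_t(P-q_iP_i)$ and $U'_tP_i$. Their coefficients are functions of $x^{(i)}$. By \eqref{eq:coef}, pointwise,
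\begin{equation}\label{eq:piece}
U_t'P=u_i+q_iv_i+O(n^{-2}|s_i|^{k+1}),\qquad U_t'P_i=v_i+O(n^{-2}|s_i|^{k+1}).
\end{equation}
In particular $\|T_tP_i\|-O(n^{-2})\le\|v_i\|\le\|P_i\|+O(n^{-2})$.

The operator $U_t$ preserves polynomials of degree at most $k$, so the test functions annihilate $U_tu_i$. Since these polynomials form a finite-dimensional space and $\beta_i\to0$, there is $\omega_1(t)\to0$ with
\[
\|U_t(q_iv_i)-v_i\sign s_i\|+\|U_tv_i-v_i\|\le(\omega_1(t)+o(1))\|v_i\| .
\]
Apply $U_t$ to \eqref{eq:piece} and use \eqref{eq:theta}. This gives
\begin{multline}\label{eq:read}
\|V_i-v_i\|+\|T_tP_i-v_i\|+\|\E_i[\theta(s_i)\tP]-2\phi(0)v_i(0)\|\\
\le C(\omega_1(t)+o(1))\|v_i\|+O(n^{-2}).
\end{multline}

Fix $t$ close to $1$. Then \eqref{eq:read} gives $\|v_i\|\le2\|V_i\|+O(n^{-2})$, and $\|V_i\|\le C\|\Delta_i\|$ because $\E\theta_l=0$. Lemma \ref{lem:stable}, applied to $DP$, now yields
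\[
\|DP\|^2\le4\|T_tDP\|^2\le C\sum_i\|\Delta_i\|^2+o(1)\le C.
\]
This is the first part of (a). For every fixed $t$ it implies $\sum_i\|v_i\|^2\le C+o(1)$, with $C$ independent of $t$. So the sum over $i$ of the squares of \eqref{eq:read} is negligible. Together with Lemma \ref{lem:stable} for $DP$, this proves (b).

Let $K_t(s,\cdot)$ be the density of $N(ts,1-t^2)$. Differentiating each $T_t\chi_S$ gives the formula in (c), with
\[
Y_i=2K_t(s_i,-\beta_i)\,(U_t'P_i)\big|_{s_i=-\beta_i}=2K_t(s_i,-\beta_i)\big(v_i(-\beta_i)+O(n^{-2})\big).
\]
We have $K_t\le C_t$ and $\E_iK_t(s_i,-\beta_i)=\phi(\beta_i)$. Therefore
\[
\sum_i\|Y_i\|^2\le C_t\|DP\|^2+o(1),\qquad \sum_i\|\E_iY_i-2\phi(0)v_i(0)\|^2=o(1).
\]
With \eqref{eq:read} this proves (c).

Finally, suppose that $\E P=0$ and $\|P\|=1$, and fix $t$ close to $1$. Then
\[
\tfrac14\le\|\tP\|^2\le\|\nabla\tP\|^2\le(B+o(1))\sum_i\|Y_i\|^2\le C\|DP\|^2+o(1),
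\]
which gives the second part of (a).
\end{proof}

Put $\Gamma_0=C_0\sqrt\alpha L^{3/4}\E|\psi(s_0)|$. The next lemma proves the theorem for polynomials that are rarely small.

\begin{lemma}\label{lem:flux}
Fix $\varepsilon>0$. For real $P$ with $\|P\|\le1$,
\[
|\E[\psi^*(s_0)\sign P]|\le\Gamma_0+2\|\psi^*\|_\infty\PP[|P|\le\varepsilon]+o(1).
\]
\end{lemma}

\begin{proof}
Let $F:\R\to[-1,1]$ be smooth and equal to $\sign$ outside $[-\varepsilon,\varepsilon]$. By Lemma \ref{lem:stable}, it suffices to bound $|\E[\psi^*(s_0)F(\tP)]|$ by $\Gamma_0$ plus a negligible quantity. Integration by parts along $a_0$ gives
\begin{equation}\label{eq:ibp}
\E[\psi^*(s_0)F(\tP)]=t\sum_i\rho_{0i}\,\E[\psi(s_0)F'(\tP)Y_i].
\end{equation}
Put $\Phi_i=\psi(\E_is_0)F'(\E_i\tP)$. This function does not depend on $s_i$ and is bounded uniformly in $t$ and $n$. Expand around $(\E_is_0,\E_i\tP)$, where the increment is $(\rho_{0i}s_i,\Delta_i)$. Since $\theta$ is bounded and orthogonal to $1$ and $s$,
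\begin{align*}
\E[\psi(s_0)F'(\tP)Y_i]&=\E[\Phi_i\,\E_iY_i]+O\big((\|\Delta_i\|+|\rho_{0i}|)\|Y_i\|\big),\\
\E[\psi(s_0)F(\tP)\theta(s_i)]&=\E\big[\Phi_i\,\E_i[\theta(s_i)\tP]\big]+O\big(\|\Delta_i\|^2+\rho_{0i}^2\big).
\end{align*}
The error terms have bounded sum over $i$, so after multiplication by $\rho_{0i}$ their sum is $o(1)$. The main terms are compared by Lemma \ref{lem:row}(c) and the Cauchy--Schwarz inequality. Up to a negligible quantity, \eqref{eq:ibp} therefore equals
\[
t\,\E[\psi(s_0)F(\tP)Z],\qquad Z=\sum_i\rho_{0i}\theta(s_i).
\]

Condition on a value of $s_0$ in the support of $\psi$, and apply (T) of order $5$ to $(s_i,s_j)$, $i\ne j$. Since $k\ge10$, the main term integrates to zero against $\theta(s_i)\theta(s_j)$. So $\E[\theta(s_i)\theta(s_j)\mid s_0]=O(n^{-2})$. Likewise $\E[\theta(s_i)^2\mid s_0]=\|\theta\|^2+o(1)$. As $(\sum_i|\rho_{0i}|)^2=O(n)$, we get $\E[Z^2\mid s_0]\le\alpha\|\theta\|^2+o(1)$, uniformly on the support. Hence $\E|\psi(s_0)Z|\le\Gamma_0+o(1)$.
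\end{proof}

A polynomial can vanish with substantial probability, as $(1+q_1)q_2$ does. The next two lemmas show that a bounded number of bits is always responsible.

\begin{lemma}\label{lem:local}
For each $\delta>0$ there are $\varepsilon>0$ and $N$, depending only on $\delta,L,B$, with the following property. For large $n$, every $P$ with $\|P\|\le1$ admits $I\subset[m]$ with $|I|\le N$ and
\[
\sum_{i\notin I}\E\big[|P_i|^2\mathbf 1_{\{|P|\le\varepsilon\}}\big]\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\delta'\in(0,1)$. We choose parameters in the order $t_0,\varepsilon,t,\zeta$. By Lemmas \ref{lem:stable} and \ref{lem:row}(a), choose $t_0<1$ so that $R_i=T_{t_0}P_i$ satisfies $\sum_i\|R_i-P_i\|^2\le\delta'^2$. Put $p=1+t_0^{-2}$ and $1/r=1/2-1/p$, so that $\|R_i\|_p\le\|P_i\|$. Let $I=\{i:\|\Delta_i\|>\zeta\}$. This set has at most $C_t/\zeta^2$ elements. Define
\[
W_i=\sum_{l=0}^k\theta_l(s_i)\,\E_i[H_l(s_i)R_i],\qquad W=\sum_{i\notin I}W_i .
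\]
Then $\E_iW_i=0$, $\|W_i\|_p\le C\|P_i\|$ and $\|\nabla W_i\|\le C(\|R_i\|+\|\nabla R_i\|)\le C_{t_0}\|P_i\|$. We claim that
\begin{equation}\label{eq:W}
\|W\|^2\le(B+o(1))\sum_i\|\nabla W_i\|^2\le C_{t_0}.
\end{equation}
The operators $\E_i$ commute with the Hermite decomposition, so it is enough to treat the components of one degree $j$. For these, \eqref{eq:infl} gives
\[
\|W\|^2=\sum_{i\notin I}\E\ip{W-\E_iW}{W_i}\le\|W\|\Big((B+o(1))\sum_ij\|W_i\|^2\Big)^{1/2},
\]
and $j\|W_i\|^2=\|\nabla W_i\|^2$. This proves \eqref{eq:W}.

Let $F(y)=y/\sqrt{1+|y|^2/\varepsilon^2}$ and $\mu(y)=\min(1,|y|/\varepsilon)$. Then $|F|\le\varepsilon$. The matrix $F'(y)$ is symmetric with eigenvalues in $[0,1]$, and in $[\frac13,1]$ when $|y|\le\varepsilon$. Moreover $\|F'(y)-F'(y')\|_{\rm op}\le C\mu(y-y')$. By \eqref{eq:W} we can choose $\varepsilon$, independently of $t$ and $\zeta$, so that
\begin{equation}\label{eq:small}
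\Big|\sum_{i\notin I}\E\ip{F(\tP)}{W_i}\Big|\le\delta'.
\end{equation}

We transform this sum in three steps. First linearize $F$ at $\E_i\tP$. The constant term drops out. By the definitions of $V_i$ and $W_i$, the linear term is
\[
\E\ip{F'(\E_i\tP)\Delta_i}{W_i}=\E\ip{F'(\E_i\tP)V_i}{R_i}.
\]
By H\"older's inequality, the remainders total at most
\[
C\sum_{i\notin I}\|\mu(\Delta_i)\|_r\|\Delta_i\|\|W_i\|_p\le C_t(\zeta/\varepsilon)^{2/r}.
\]
Second, replace $V_i$ by $R_i$. By Lemma \ref{lem:row}(b) this costs at most $C\delta'$ once $t$ is close to $1$. Third, replace $F'(\E_i\tP)$ by $F'(P)$. This costs at most
\[
C\sum_{i\notin I}\|\mu(P-\E_i\tP)\|_r\|R_i\|_p\|R_i\|\le C\big((\omega(t)+\zeta+o(1))/\varepsilon\big)^{2/r}.
\]
Choose $t$ close to $1$ and then $\zeta$ small. Now \eqref{eq:small} gives $\sum_{i\notin I}\E\ip{F'(P)R_i}{R_i}\le C\delta'$. The eigenvalue bounds give $\sum_{i\notin I}\E[|R_i|^2\mathbf 1_{\{|P|\le\varepsilon\}}]\le C\delta'$, and the same then holds with $P_i$ in place of $R_i$. Take $\delta'$ small.
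\end{proof}

Write $\|P\|_I^2=\E[|P|^2\mid s_I]$.

\begin{lemma}\label{lem:anti}
For each $\delta>0$ there are $\varepsilon>0$ and $N$, depending only on $\delta,L,B$, with the following property. For large $n$, every $P$ with $\|P\|\le1$ admits $I\subset[m]$ with $|I|\le N$ and
\[
\PP\big[|P|\le\varepsilon,\ \|P\|_I>\delta\big]\le\delta .
\]
\end{lemma}

\begin{proof}
We induct on the degree. For constants take $\varepsilon=\delta$ and $I=\emptyset$. In general, let $\delta'$ be small, and let $\varepsilon'$ be given by the induction hypothesis for $\delta'$. Apply Lemma \ref{lem:local} with $\delta'\varepsilon'^2$ to obtain $\varepsilon$ and $I_1$. We may assume that $\varepsilon\le\delta/4$.

Let $C_1\ge1$ bound $\|DP\|$, and put $Q=(P_i)_{i\notin I_1}/C_1$. The induction hypothesis for $Q$ gives a set $I_2$. Put $I=I_1\cup I_2$. Each of the events
\[
\{|P|\le\varepsilon,\ |Q|>\varepsilon'\},\quad
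\{|Q|\le\varepsilon',\ \|Q\|_{I_2}>\delta'\},\quad
\{\|Q\|_{I_2}\le\delta',\ \|Q\|_I^2>\delta'\}
\]
has probability at most $\delta'$. For the second this is the induction hypothesis, and for the others it is Markov's inequality. Choose a constant $K$ with $\PP[|s_I|>K]\le\delta'$. Outside an event of probability $4\delta'$, the bound $|P|\le\varepsilon$ thus implies $\|Q\|_I^2\le\delta'$ and $|s_I|\le K$.

Condition on such a value of $s_I$. By (C) and the second part of Lemma \ref{lem:row}(a), the conditional variance of $P$ is at most $C\delta'$, where $C$ does not depend on $|I|$ or $K$. If also $\|P\|_I>\delta$ and $\delta'$ is small, then $|\E[P\mid s_I]|\ge\delta/2$. Chebyshev's inequality gives $\PP[|P|\le\varepsilon\mid s_I]\le16C\delta'/\delta^2$. It remains to choose $\delta'$ with $4\delta'+16C\delta'/\delta^2\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
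Fix $\alpha,B,L,\psi$. Let $\Gamma\le\|\psi^*\|_\infty$ be the supremum of the left side of the theorem over all $(\alpha,B)$-incoherent arrangements. Suppose that $\Gamma>\Gamma_0$.

Consider any such arrangement and any real $P$. Since $\E\psi^*(s_0)=0$, we may exclude $P=0$ and assume that $\|P\|=1$. Fix $\delta\in(0,\frac12)$, take $\varepsilon$ and $I$ from Lemma \ref{lem:anti}, and let $\Omega=\{\|P\|_I>\frac12\}$. Fix $t$ with $\omega(t)<\frac12$, and let $p=1+t^{-2}$. For large $n$,
\[
\tfrac{\sqrt3}{2}\le\|P\mathbf 1_\Omega\|\le\|P-\tP\|+\|\tP\|_p\,\PP[\Omega]^{1/2-1/p}\le\tfrac12+\PP[\Omega]^{1/2-1/p}.
\]
So $\PP[\Omega]\ge c_L>0$, where $c_L$ depends only on $L$.

Choose a constant $K$ so that $|s_I|\le K$ and $\|P\|_I\le K$ outside an event of probability $\delta$. For such $s_I$, fact (C) and the definition of $\Gamma$ give $|\E[\psi^*(s_0)\sign P\mid s_I]|\le\Gamma+o(1)$. Lemma \ref{lem:flux}, applied conditionally to $P/K$ and $\varepsilon/K$, bounds the same quantity by
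\[
\Gamma_0+2\|\psi^*\|_\infty\PP[|P|\le\varepsilon\mid s_I]+o(1).
\]
Use the second bound on $\Omega$ and the first on its complement. Averaging and using Lemma \ref{lem:anti}, we get
\[
|\E[\psi^*(s_0)\sign P]|\le\Gamma-c_L(\Gamma-\Gamma_0)+3\|\psi^*\|_\infty\delta+o(1),
\]
uniformly in $P$. For small $\delta$ this contradicts the definition of $\Gamma$.
\end{proof}

\subsubsection{Proof of Corollaries \ref{cor:layers}--\ref{cor:clouds}}

\begin{proof}
Corollary \ref{cor:layers} follows by comparing the two terms of \eqref{eq:sigma}.

In Corollary \ref{cor:recon}, the upper bound is given by $\hx_J$. For the lower bound, note that $\E_x\angle(x,\hx)/\pi$ is the error of the $L$-layer rule $\sign\ip{w}{\hx}$ for the label $\sign\ip wx$, averaged over a uniform unit vector $w$. By the rotation invariance of $A$, Theorem \ref{thm:main} with $G=2$ bounds the expected error for every $w$ in the same way.

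In Corollary \ref{cor:clouds}, the excess error of a rule $\widehat b\in\{\pm1\}$ equals
\[
e^{-\mu^2/2}\,\E\big[|\sinh\mu x_1|\,\mathbf 1_{\{\widehat b\ne\sign x_1\}}\big],\qquad x\sim N(0,I_n).
\]
If the event in the indicator has probability $\varepsilon$, then $|x_1|\ge\varepsilon/2$ on at least half of it. The excess error is therefore at least $c_\mu\Err_L^2$, and Jensen's inequality gives the lower bound. For the upper bound take $\widehat b=\sign\ip{e_1}{\hx_J}$. By Step 2 above and rotation invariance, $(x_1,\sqrt n\ip{e_1}{\hx_J})$ converges in law to $(s,s+\sigma_Js')$, with $s,s'$ independent standard normals. By uniform integrability, the limiting excess error is at most $\E[|\sinh\mu s|\mathbf 1_{\{|s|\le\sigma_J|s'|\}}]\le C_\mu\sigma_J^2$. Now use \eqref{eq:sigmaJ}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

For Gaussian data and classes given by nearest directions, we have found the order of the best error of layered classification in the limit $m/n\to\alpha$ with $L$ fixed. Both bounds come down to one fact: at the endpoint of a Gaussian half-line, polynomials of degree $L$ resolve a distance of order $L^{-3/2}$ and no less.

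We have not optimized the constants, and the algorithm is not tuned for practice. Our proofs do not cover $L$ or $\alpha$ growing with $n$, or data concentrated near a low-dimensional set. It is also open whether a sparse random choice of tuples with a counting index, as in \cite{NSW}, can attain the rate \eqref{eq:sigma}. Theorem \ref{thm:main} shows that in our model it cannot beat that rate.

\appendix
\section{Elementary Computations}

\subsection{Derivation of \eqref{eq:fejer}}\label{app:fejer}

Write $k=k_j$ and $D=4\sqrt k$, so that $h=D/k^2$. Let $z=s+\zeta=D\sin^2\vartheta$ and $y=|\operatorname{Im}\vartheta|$. Both $|\sin k\vartheta|$ and $|\sin k\vartheta/(k\sin\vartheta)|$ are at most $e^{ky}$. Hence $|f_j(z)|\le\min(1,h/|z|)e^{2ky}$. Next,
\[
D(1+2y^2)\le D\cosh2y=|z|+|D-z|\le D+2(s-D)_++2|\zeta| .
\]
Since $\sqrt{(s-D)_+/D}\le s^2/D^2$, this gives $2ky\le2\sqrt{|\zeta|/h}+s^2/8$. Finally,
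\[
\min\Big(1,\frac h{|z|}\Big)\le\frac{2h}{h+|z|}\le\frac{2h}{h+s}\Big(1+\frac{|\zeta|}h\Big)\le\frac{2h}{h+s}\,e^{2\sqrt{|\zeta|/h}} .
\]

\subsection{Derivation of \eqref{eq:coef}}\label{app:coef}

Fix $S$ with $|S|=\ell\le L$, and let $P_S=\sum_{S'\supset S}c_{S'}\chi_{S'\setminus S}$. The vector $x$ is determined by $u=(s_i+\beta_i)_{i\in S}$ and by its component $x'$ orthogonal to $\{a_i\}_{i\in S}$, and these are independent. As $u$ ranges over $[-n^{-2},n^{-2}]^S$, every other $s_j$ varies by $O(n^{-2})$. The variable $\ip{a_j}{x'}$ has variance at least $1/2$. So with probability $1-O(1/n)$ over $x'$, all bits outside $S$ are constant on this cube. Each orthant of the cube has probability at least $c\,n^{-2\ell}$.

Now $P_S$ is a signed average of $P$ over the $2^\ell$ values of the bits in $S$. Hence some value of the remaining bits gives $|P_S|=O(n^\ell)\|P\|$. It follows that $|c_S|\le O(n^\ell)\|P\|+\sum_{S'\supsetneq S}|c_{S'}|$. With $\Sigma_\ell=\sum_{|S|=\ell}|c_S|$ we obtain
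\[
\Sigma_\ell\le O(n^{2\ell})\|P\|+\sum_{j>\ell}\binom j\ell\Sigma_j ,
\]
and downward induction on $\ell$ proves \eqref{eq:coef}.

\subsection{Derivation of \eqref{eq:jump}}\label{app:jump}

Let $f$ be a real polynomial of degree at most $k$, and let $E(y)$ be the Taylor polynomial of $e^{-y}$ of degree $2k-1$. For $0\le y\le k/4$ its error is at most $y^{2k}/(2k)!\le(e/8)^{2k}\le e^{-y}$, so $|E(y)|\le2e^{-y}$. The polynomial $R(s)=f(s)E(s^2/4)$ has degree less than $5k$. The $j$-th orthonormal Legendre polynomial of $[0,\sqrt k]$ has square $(2j+1)/\sqrt k$ at $0$. By the Cauchy--Schwarz inequality,
\[
f(0)^2=R(0)^2\le\frac{(5k)^2}{\sqrt k}\int_0^{\sqrt k}R^2\,ds\le100\,k^{3/2}\int_0^\infty f(s)^2e^{-s^2/2}\,ds .
\]
Apply this to $u+v$ on the positive half-line and to $u-v$ on the negative one, and use $2v(0)=(u+v)(0)-(u-v)(0)$.

\end{document}
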